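# A Provable Decision Rule for Out-of-Distribution Detection on Every Time Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple testing gives out-of-distribution (OOD) detection a false discovery rate (FDR) guarantee, but only for the one test set on which the procedure is run. A deployed detector produces a long log, and the FDR on part of that log can be close to one. This paper removes the need to choose a test set. We construct a single randomized, polynomial-time decision rule that controls the FDR on every time window, in finite samples, with empirical p-values and for every placement of the OOD inputs. On each window, it also recovers most of the discoveries of the Benjamini–Hochberg procedure run on that window alone. The cost is a universal constant in the level and an additive logarithm, and both are of optimal order. Under generalized Gaussian tails, we determine the exact exponent of the false positive rate (FPR) compatible with this guarantee. Finally, we prove that a constant cost is impossible for online rules, for periodic subsamples and for two-dimensional windows.

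## 1. Introduction

A neural network in service meets inputs unlike its training data. OOD detectors assign each input a score and flag it when the score falls below a threshold (Hendrycks & Gimpel, 2017). Ma, Zou & Liu (2024) argued that this last step needs its own theory. They replaced the fixed threshold by a generalized Benjamini–Hochberg (g-BH) procedure, proved FDR control, and showed that its FPR vanishes in a sparse generalized Gaussian model.

This replacement loses something. The guarantee of a fixed threshold, such as accepting 95% of in-distribution (ID) inputs, holds for each hour, day and year of operation. An FDR guarantee holds for one test set, and the obvious choices of that set fail.

- **Pooling the log.** A burst of OOD inputs relaxes the threshold everywhere. Quiet periods then receive many alarms, all false.
- **Testing short batches.** Over a long quiet period, some batch raises an alarm with probability near one. The FDR of that period is again near one.

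Bonferroni's correction is valid on every period, but it gives up the power for which the FDR was introduced. We therefore ask:

> *Can one set of decisions be as valid, and nearly as powerful, on every time window as a procedure designed for that window alone?*

The answer is yes. For a log of $n$ inputs with p-values $p_i$, our rule flags a set $\mathcal R$ such that, for every window $I$ and every $t\in(0,1]$,

$$
\mathrm{FDR}(I)\le\alpha,\qquad
\mathbb E\,\big|\{i\in I: p_i\le t\}\setminus\mathcal R\big|\le C\Big(\frac{t|I|}{\alpha}+\log\frac{2n}{|I|}\Big).
\tag{1}
$$

The constant $C$ is universal, although one input can lie in about $n^2/4$ windows. Our contributions are as follows.

(1) We propose the random block (RB) procedure and prove (1). The second inequality holds for every vector of p-values.

(2) We bound the FPR on each window. The required signal strength and calibration size depend on the contamination of that window, not of the whole log. In the model of Ma et al. (2024), we find the optimal FPR exponent and identify exactly when it equals theirs.

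(3) We prove that both terms in (1) are needed. If the additive term is to stay polylogarithmic, the factor in front of $t|I|/\alpha$ must be $\Omega(\log n/\log\log n)$ for online rules. The best factor is $\Theta(\log n)$ for periodic subsamples and $\Omega(\log\log n)$ for rectangles in a grid.

Section 2 gives the setting. Sections 3 and 4 treat FDR and FPR control, and Section 5 gives the lower bounds. Related work is in Appendix A, and the proofs are in Appendices B and C.

## 2. Preliminaries

### 2.1. Background

The test inputs are indexed in time order by $[n]=\{1,\dots,n\}$. The sets $\mathcal N_0$ of ID inputs and $\mathcal N_1$ of OOD inputs are fixed and unknown. A score function, trained on separate data, gives test scores $s_i$ and calibration scores $s^{cal}_1,\dots,s^{cal}_m$. As in Ma et al. (2024), the empirical p-values are

$$
p_i=\frac{1+|\{j\in[m]:s^{cal}_j\le s_i\}|}{m+1}.
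\tag{2}
$$

**Definition 2.1 (Regular p-values).** The p-values are *regular* if there are a σ-field $\mathcal C$ and a $\mathcal C$-measurable $Z\ge0$ with $\mathbb EZ\le3$ such that the following holds. The OOD p-values are $\mathcal C$-measurable, and given $\mathcal C$ the ID p-values are independent with $\mathbb P(p_i\le t\mid\mathcal C)\le Zt$ for all $t\in[0,1]$.

Independent valid p-values are regular with $Z=1$.

**Lemma 2.2.** *Suppose the calibration scores are i.i.d. with distribution function $F$. Suppose also that, given these and the OOD scores, the ID test scores are i.i.d. from $F$. Then the p-values (2) are regular.*

### 2.2. A Window Perspective on OOD Detection

A *window* is a nonempty set $I=(u,v]=\{u+1,\dots,v\}\subseteq[n]$. A *rule* maps the p-values and an independent random seed to a flagged set $\mathcal R$. We write $\mathbb E_p$ for expectation over the seed with the p-values fixed. For $G\subseteq[n]$, put

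$$
\mathrm{FDP}(G)=\frac{|\mathcal R\cap G\cap\mathcal N_0|}{\max\{1,|\mathcal R\cap G|\}},\qquad
\mathrm{FPR}(G)=\frac{|(G\cap\mathcal N_1)\setminus\mathcal R|}{\max\{1,|G\cap\mathcal N_1|\}},
$$

and $\mathrm{FDR}(G)=\mathbb E\,\mathrm{FDP}(G)$. Following the OOD convention, the FPR is the fraction of OOD inputs that are accepted.

**Definition 2.3 (Validity and loss).** A rule is *valid on $G$* if $\mathrm{FDR}(G)\le\alpha$ for every $\mathcal N_0$ and all regular p-values. Let

$$
M(G,t)=|\{i\in G:p_i\le t\}\setminus\mathcal R|.
$$

The rule has *loss $(\kappa,L)$ on $G$* if $\mathbb E_pM(G,t)\le\kappa t|G|/\alpha+L$ for all $p\in[0,1]^n$ and $t\in(0,1]$.

### 2.3. BH Procedure

The BH procedure on $G$ flags the $k$ smallest p-values in $G$, where $k$ is the largest index with $p_{(k)}\le\alpha k/|G|$ (Benjamini & Hochberg, 1995). If at least $t|G|/\alpha$ p-values are at most $t$, it flags all of them. So BH has loss $(1,0)$ on the one set on which it is run.

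The g-BH procedure replaces $p_{(k)}$ by $f(p_{(k)})$. Here $f$ is increasing, $f(0+)=0$, and either $f'\ge1$ or $\int_0^1 1/f\le1$. Both conditions imply $f(x)\ge x$, so g-BH flags a subset of what BH flags. It is therefore enough to compare with BH.

## 3. Random Block Procedure

A *partition* $\pi$ is a set of integer knots $0=x_0<\dots<x_J=n$. Its blocks $(x_{j-1},x_j]$ have lengths $g_j$. Define

$$
a=\alpha/24,\qquad c=2^{-12},\qquad \sigma(g)=\lfloor\log_2g\rfloor,\qquad K(d)=(1+|d|)^{-2}.
$$

We call $\sigma(g)$ the *scale* of $g$. For $i$ in block $j$, let $\tau_i(\pi)=a/g_j$, and let $\mathcal R(\pi)=\{i:p_i\le\tau_i(\pi)\}$. This is Bonferroni's rule within each block. Finally, put

$$
w(\pi)=\prod_{j=1}^{J}\frac{c}{g_j}\ \prod_{j=1}^{J-1}K\big(\sigma(g_j)-\sigma(g_{j+1})\big).
\tag{3}
$$

**Definition 3.1 (RB procedure).** Draw $\pi$ with probability proportional to $w(\pi)2^{|\mathcal R(\pi)|}$, and flag $\mathcal R(\pi)$.

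The factor $2^{|\mathcal R(\pi)|}$ favors short blocks where they produce discoveries. The kernel $K$ makes one abrupt change of scale more likely than a gradual one. This prevents a burst from sending a long cascade of blocks into a neighboring quiet period.

Three propositions describe the procedure. The first uses only that one p-value has little influence on the draw, so we state it for general weights.

**Proposition 3.2 (Stability).** *Let $w$ be a nonzero finite measure on a countable set $\Omega$, let $a\in(0,1)$, and let $\tau:\Omega\to[0,a]^n$. Put $\mathcal R(\omega)=\{i:p_i\le\tau_i(\omega)\}$, and draw $\omega$ with probability proportional to $w(\omega)2^{|\mathcal R(\omega)|}$. If*

$$
\mathbb E_p\,\frac{\sum_{i\in G}\tau_i/a}{1+|\mathcal R\cap G|}\le B\quad\text{for all }p,
$$

*then $\mathrm{FDR}(G)\le3(2B+1)a$ for regular p-values.*

**Proposition 3.3 (Merging).** *Fix a partition $\pi^\circ$ and one of its blocks. The partitions obtained by cutting that block into $\ell$ blocks have total weight at most $4^{-(\ell-1)}w(\pi^\circ)$.*

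**Proposition 3.4 (Refining).** *Fix a window $I$ and an integer $1\le h\le n$, and put $N=|I|/h+4$. Each partition $\pi$ has a set $\mathrm{Ref}(\pi)$ of refinements such that:*

*(a) every block of every $\pi'\in\mathrm{Ref}(\pi)$ that meets $I$ has length at most $2h$;*

*(b) each $\pi'$ belongs to $\mathrm{Ref}(\pi)$ for at most $2^N$ partitions $\pi$;*

*(c) $\sum_{\pi'\in\mathrm{Ref}(\pi)}w(\pi')\ge2^{-26N-16}(h/n)^5\,w(\pi)$.*

Propositions 3.2 and 3.3 give the first main theorem, proved in Appendix B.1.

**Theorem 3.5.** *For every $n$ and $\alpha\in(0,1)$, the RB procedure is valid on every window.*

Algorithm 1 samples the partition exactly.

**Algorithm 1** RB

1. **Input:** calibration scores, test scores and a level $\alpha$. Compute (2).
2. For $0\le y<x\le n$, compute $A(y,x)=\frac{c}{x-y}\,2^{|\{i\in(y,x]\,:\,p_i\le a/(x-y)\}|}$.
3. Put $\Phi(0,s)=1$. For $x=1,\dots,n-1$ and $0\le s\le\sigma(n)$, compute
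$$\Phi(x,s)=\sum_{y<x}\Phi(y,\sigma(x-y))\,A(y,x)\,K(\sigma(x-y)-s).$$
4. Draw the knot $y$ preceding $n$ with probability proportional to $\Phi(y,\sigma(n-y))A(y,n)$. While the last block drawn starts at $x>0$ and has scale $s$, draw the preceding knot in proportion to the summands of $\Phi(x,s)$.
5. **Output:** declare the inputs in $\mathcal R(\pi)$ OOD and the others ID.

The algorithm takes $O(n^2)$ arithmetic operations. For fixed $y$, each $i$ is counted in Step 2 for an interval of values of $x$, so running sums give all the counts. In Step 3, the summands can first be grouped by $\sigma(x-y)$.

## 4. FPR Control of the RB Procedure

### 4.1. Distribution-Free Upper Bounds

Define

$$
\Gamma(I,t)=3072\,\frac{t|I|}{\alpha}+5\log_2\frac{n}{|I|}+156 .
$$

We have not optimized the constants. The second main theorem is proved in Appendix B.2.

**Theorem 4.1.** *For every $p\in[0,1]^n$, window $I$ and $t\in(0,1]$, the RB procedure satisfies*

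$$
\mathbb E_p\,2^{M(I,t)}\le2^{\Gamma(I,t)} .
$$

*Hence $\mathbb E_pM(I,t)\le\Gamma(I,t)$, and $M(I,t)\ge\Gamma(I,t)+z$ has probability at most $2^{-z}$.*

**Corollary 4.2.** *Let $\varepsilon\in(0,1)$, and let $\mathcal B$ be the set flagged by BH run on $I$ alone at level $\varepsilon\alpha/3072$. Then*

$$
\mathbb E_p|\mathcal B\setminus\mathcal R|\le\varepsilon|\mathcal B|+5\log_2(n/|I|)+156 .
$$

The procedure is told neither $I$ nor $\varepsilon$.

**Corollary 4.3.** *In the setting of Lemma 2.2, let $I$ contain $k\ge1$ OOD inputs whose scores are independent of the calibration set. Let $p^*=F(s_i)$ for a uniformly chosen one of these inputs. For $2/(m+1)\le t\le1$,*

$$
\mathbb E\,\mathrm{FPR}(I)\le\mathbb P(p^*>t/4)+e^{-(m+1)t/12}+\Gamma(I,t)/k .
$$

*In particular, for fixed $\alpha$, we have $\mathbb E\,\mathrm{FPR}(I)\to0$ if $p^*|I|/k\to0$ in probability, $mk/|I|\to\infty$ and $k/\log(2n/|I|)\to\infty$.*

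The conditions on signal strength and calibration size do not involve $n$. By contrast, pooled g-BH with the p-values (2) flags either nothing or at least $n/(\alpha(m+1))$ inputs.

### 4.2. Optimal FPR under Generalized Gaussian Tails

We now use the analytical framework of Ma et al. (2024). The statistics $T_i$ are independent and $p_i=\Psi(T_i)$, where $\Psi$ is the continuous ID survival function. For some $\lambda>1$, both $\Psi(z)$ and $1-\Psi(-z)$ equal $\exp\{-(1+o(1))z^\lambda/\lambda\}$ as $z\to\infty$. This covers their tailed generalized Gaussian family and the Gaussian law.

Fix $\alpha$ and $0<\beta<r<1$. Consider a window $I$ of length $b\to\infty$, with $\log n=b^{o(1)}$. It contains between $b^{1-\beta}$ and $3b^{1-\beta}$ OOD inputs at arbitrary positions. Their statistics are shifted by $\mu=(\lambda r\log b)^{1/\lambda}$. Put

$$
\theta=\begin{cases}
(r^{1/\lambda}-\beta^{1/\lambda})^\lambda,& r\le2^\lambda\beta,\\
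2^{1-\lambda}r-\beta,& r>2^\lambda\beta .
\end{cases}
$$

The *multiscale RB procedure* runs RB at level $\alpha/\lceil\log_2n\rceil$ once for each $t\in\{2^{-1},\dots,2^{-\lceil\log_2n\rceil}\}$. In run $t$, each $p_i\le t$ is replaced by $t$ and every other p-value by $1$. The procedure flags the union of the outputs.

**Theorem 4.4.**

*(1) The multiscale RB procedure is valid on every window. It satisfies $\mathbb E\,\mathrm{FPR}(I)\le b^{-\theta+o(1)}$, uniformly over the OOD positions.*

*(2) Let the ID density be proportional to $e^{-|z|^\lambda/\lambda}$. For every rule valid on every window, some choice of OOD positions gives $\mathbb E\,\mathrm{FPR}(I)\ge b^{-\theta-o(1)}$.*

For the single test set $I=[n]$, Theorem 4.2 of Ma et al. (2024) gives the exponent $(r^{1/\lambda}-\beta^{1/\lambda})^\lambda$. Validity on every window therefore preserves their exponent if and only if $r\le2^\lambda\beta$.

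## 5. Lower Bounds

In this section $\alpha\le1/2$. The lower bounds use validity only for independent uniform ID p-values. We first show that, for fixed $\alpha$, both terms in (1) have the right order.

**Theorem 5.1.** *Let a rule be valid on $[n]$.*

*(1) If it has loss $(\kappa,L)$ on $[n]$ and $n$ exceeds a universal constant, then $\kappa\ge1/30-L/n$.*

*(2) If it has loss $(\kappa,L)$, with $\kappa\ge1$, on all windows of length $b$, then*

$$
L\ge\frac18\min\Big\{b,\ \Big\lfloor\frac{\log(\lfloor n/b\rfloor/4)}{\log(1+8\kappa/\alpha)}\Big\rfloor\Big\}.
$$

Like g-BH, the RB procedure sees the whole log before deciding. A rule is *online* if its decision on input $i$ depends only on $p_1,\dots,p_i$ and the seed. No online rule satisfies (1).

**Theorem 5.2.** *Let an online rule be valid and have loss $(\kappa,L)$ on every window, with $L\ge1$. Put $D=\lceil8L\rceil$ and $S=\lfloor\log(n/3)/\log(2D)\rfloor$. If $S\ge8$, then $\kappa\ge S/512$.*

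The constant in (1) also depends on the geometry of windows.

**Theorem 5.3.**

*(1) Let each input belong to at most $\Delta$ members of a family $\mathcal G$ of nonempty sets. Some rule is valid on every $G\in\mathcal G$ and has loss*

$$
\big(54+36\log_2(1+\Delta),\ \ 6+\log_2(n\Delta/|G|)\big)\quad\text{on each }G\in\mathcal G .
$$

*(2) Take $\Delta$ set partitions of $[n]$, with $\Delta$ larger than a universal constant. Suppose each has at most $4n/b$ cells, all of size at most $b$, and that cells from different partitions share at most $b/(\log\Delta)^2$ inputs. If a rule is valid on all cells and has loss $(\kappa,n/b)$ on $[n]$, then $\kappa\ge(\log\Delta-16)/4096$.*

**Periodic subsamples.** Apply part (2) to the residue classes modulo each prime in $(\sqrt n,2\sqrt n]$, with $b=\lceil\sqrt n\rceil$. Classes with different moduli share at most one input, and $\Delta\asymp\sqrt n/\log n$. There are at most $n^3$ arithmetic progressions in $[n]$, so part (1) gives a matching bound. The best factor for arithmetic progressions is thus $\Theta(\log n)$.

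**Rectangles.** Tile a $2^h\times2^h$ grid by $2^j\times2^{h-j}$ rectangles, once for each multiple $j\le h$ of $\lceil\log_2h\rceil$. Here $b=2^h$, tiles of different shapes share at most $b/h$ points, and $\Delta\asymp h/\log h$. The factor for rectangles is thus $\Omega(\log\log n)$.

## 6. Conclusion

One set of OOD decisions can control the FDR on every time window while competing with BH on each window, at a cost of optimal order. The same guarantee is impossible online or in two dimensions.

The results are theoretical and have limits. The constants are too large to suggest practical competitiveness without further work. The rule is randomized and needs conditionally independent ID scores. Validity holds for each window, not for a window selected after inspecting the alarms. The rule in Theorem 5.3(1) is not claimed to be efficient, and for rectangles a gap remains between $\log\log n$ and $\log n$.

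## A. Related Work

**OOD Detection.** Mary & Roquain (2022) and Bates et al. (2023) proved FDR control for BH with empirical p-values on one test set. The former also studied the calibration size. Conditioning on the calibration set, as in Lemma 2.2, follows the latter. Optimal error rates for one test set under generalized Gaussian tails are due to Rabinovich et al. (2020) and Abraham et al. (2024).

**FDR Control.** It is well known that FDR control does not pass to subsets (Finner & Roters, 2001; Efron, 2008). The closest remedy is that of Li & Zhang (2023), who control the FDR both overall and within the cells of one partition. Katsevich et al. (2023) control it after prespecified filtering. Barber & Ramdas (2017) control the proportion of falsely selected groups. Goeman & Solari (2011) bound the errors in every subset, but those bounds need not be small.

For streams, Ramdas et al. (2017) discount old decisions, and arXiv:2612.16292 monitors a moving window of one chosen length. Sandoval et al. (2026) control the FDR of the sub-experiments of an ongoing experiment. We know of no earlier rule with both validity and a comparison to BH on all windows.

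**Techniques.** Definition 3.1 is an exponential mechanism (McSherry & Talwar, 2007) over a variant of a product partition model (Barry & Hartigan, 1992). Proposition 3.2 combines the usual leave-one-out argument with the use of large p-values in Storey et al. (2004). Competing on every interval parallels strongly adaptive regret (Daniely et al., 2015), and the term $\log(n/|I|)$ is familiar from multiscale testing (Dümbgen & Spokoiny, 2001). Theorem 5.3(2) is inspired by lower bounds for ε-nets (Pach & Tardos, 2013).

## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.5

Fix $p$ and a window $I$. Let $\ell$ be the number of blocks contained in $I$, and let $X=|\mathcal R\cap I|$. At most two other blocks meet $I$, so $\sum_{i\in I}\tau_i/a\le\ell+2$. Since $z\le2^{z-1}$ for positive integers $z$,

$$
\frac{\ell+2}{1+X}\le3+(\ell-1-X)_+\le3+2^{\ell-2-X}\mathbf 1\{\ell\ge2\}.
$$

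If $\ell\ge2$, merge the blocks contained in $I$ into one, and call the result $\pi^\circ$. Thresholds outside $I$ do not change, so

$$
|\mathcal R(\pi)|-X=|\mathcal R(\pi^\circ)\setminus I|\le|\mathcal R(\pi^\circ)| .
$$

The partitions with a given $\pi^\circ$ are subdivisions of its unique block contained in $I$. By Proposition 3.3,

$$
\sum_{\pi:\,\ell\ge2}w(\pi)2^{|\mathcal R(\pi)|}\,2^{\ell-2-X}
\le\sum_{\pi^\circ}w(\pi^\circ)2^{|\mathcal R(\pi^\circ)|}\sum_{\ell\ge2}2^{\ell-2}4^{-(\ell-1)} .
$$

The inner sum is $1/2$, and the outer sum is at most the normalizing constant. So Proposition 3.2 applies with $B=7/2$ and gives $\mathrm{FDR}(I)\le24a=\alpha$. ∎

### B.2. Proof of Theorem 4.1

If $t>a/2$, then $M(I,t)\le|I|\le\Gamma(I,t)$. Otherwise apply Proposition 3.4 with $h=\min\{|I|,\lfloor a/(2t)\rfloor\}$.

Refining never lowers a threshold. By (a), every $\pi'\in\mathrm{Ref}(\pi)$ has thresholds at least $t$ on $I$. Hence $|\mathcal R(\pi')|\ge|\mathcal R(\pi)|+M(I,t)$, with $M$ evaluated at $\pi$. By (c) and then (b),

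$$
\sum_\pi w(\pi)2^{|\mathcal R(\pi)|+M(I,t)}\le2^{27N+16}(n/h)^5\sum_{\pi'}w(\pi')2^{|\mathcal R(\pi')|}.
$$

Using $\log_2(|I|/h)\le|I|/h$, we obtain

$$
\log_2\mathbb E_p2^{M(I,t)}\le32\,|I|/h+124+5\log_2(n/|I|).
$$

Since $|I|/h\le1+4t|I|/a$, this is at most $\Gamma(I,t)$. Jensen's and Markov's inequalities give the remaining claims. ∎

### B.3. Proofs of Corollaries 4.2 and 4.3

If $\mathcal B\neq\emptyset$, its p-values are at most $t=\varepsilon\alpha|\mathcal B|/(3072|I|)$. Theorem 4.1 at this $t$ gives Corollary 4.2.

For Corollary 4.3, an accepted OOD input in $I$ either is counted by $M(I,t)$ or has $p_i>t$. In the second case, the count in (2) exceeds $(m+1)t/2$. Given $s_i$, this count is $\mathrm{Bin}(m,F(s_i))$. If $F(s_i)\le t/4$, Chernoff's inequality bounds the probability by $e^{-(m+1)t/12}$. This proves the inequality. For the limit, take $t=\eta k/|I|$ with $\eta\to0$ sufficiently slowly. ∎

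### B.4. Proof of Theorem 4.4

Put $d(x)=(r^{1/\lambda}-x^{1/\lambda})_+^\lambda$. The function $x+d(x)$ is convex in $x^{1/\lambda}$ and is minimized at $x=2^{-\lambda}r$. Therefore

$$
\theta=\min_{\beta\le x\le1}\{x-\beta+d(x)\},
$$

and the minimum is attained at $x_*=\max\{\beta,2^{-\lambda}r\}<r$.

**Upper bound.** Rounding each p-value upward preserves regularity. The FDP of a union is at most the sum of the FDPs. So validity follows from Theorem 3.5.

Let $Q(t)=\mathbb P(p_i>t)$ for an OOD input in $I$. Uniformly in $x\in[\beta,1]$, the upper $b^{-x}/2$ quantile of the ID law is $(1+o(1))(\lambda x\log b)^{1/\lambda}$. The lower-tail assumption then gives $Q(b^{-x}/2)\le b^{-d(x)+o(1)}$ uniformly.

Let $\mathcal T$ be the set of powers of two in $[1/b,b^{-\beta}]$. By Theorem 4.1, run $t\in\mathcal T$ misses at most $b^{o(1)}tb$ inputs of $I$ with $p_i\le t$, in expectation. Given $p_i\le t$, that run is independent of the exact value of $p_i$. Also $\mathbb P(p_i>t/2\mid p_i\le t)\le Q(t/2)$.

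Classify the OOD inputs by whether $p_i>\max\mathcal T$, $p_i\le\min\mathcal T$, or $p_i\in(t/2,t]$ for some $t\in\mathcal T$. This gives

$$
\mathbb E\,\mathrm{FPR}(I)\le Q(b^{-\beta}/2)+b^{\beta-1+o(1)}+b^{\beta+o(1)}\sum_{t\in\mathcal T}t\,Q(t/2)\le b^{-\theta+o(1)} .
$$

**Lower bound.** Let $I'$ consist of the first $\lfloor b/2\rfloor$ inputs of $I$. Make each input of $I'$ OOD independently with probability $\rho=b^{-x_*}$. Put $\lceil b^{1-\beta}\rceil$ OOD inputs at fixed positions of $I\setminus I'$, and let all other inputs be ID. Except with probability $e^{-\Omega(\rho b)}$, the window $I'$ has at most $\rho b$ OOD inputs, and the configuration is then admissible.

By validity and Markov's inequality, $\mathrm{FDP}(I')\le(1+\alpha)/2$ with probability at least $(1-\alpha)/(1+\alpha)$. Put $A=2/(1-\alpha)$. It follows that $|\mathcal R\cap I'|\le A\rho b$ with probability bounded away from zero.

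Choose $z$ with $\Psi(z)=6A\rho$. With probability tending to one, at least $2A\rho b$ statistics in $I'$ exceed $z$. So, with probability bounded away from zero, at least $A\rho b$ unflagged statistics in $I'$ exceed $z$. This event is determined by the data and the seed.

The likelihood ratio is increasing, and at $z$ it equals $b^{x_*-d(x_*)+o(1)}$. Given the data and the seed, each of these inputs is therefore OOD with probability at least $b^{-d(x_*)-o(1)}$. The expected number of missed OOD inputs is at least $b^{1-x_*-d(x_*)-o(1)}$. Inadmissible configurations contribute at most $be^{-\Omega(\rho b)}$. Dividing by $3b^{1-\beta}$ proves the claim for some admissible configuration. ∎

### B.5. Proof of Theorem 5.1

(1) Make each input OOD independently with probability $1/8$, with a p-value uniform on $[0,\alpha]$. Given the p-values, each input is ID with probability at least $\gamma=7\alpha/(1+7\alpha)$. Hence $\alpha\ge\gamma\,\mathbb P(\mathcal R\ne\emptyset)$, which gives $\mathbb P(\mathcal R=\emptyset)\ge5/14$. At least $n/9$ inputs are OOD with probability tending to one. For large $n$, it follows that $\kappa n+L\ge\mathbb EM([n],\alpha)\ge n/30$.

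(2) Let $k$ be the minimum in the statement. We may assume $k\ge1$. Put $t=\alpha k/(8\kappa b)$ and $N=\lfloor n/b\rfloor$. Choose one of $N$ disjoint windows of length $b$ uniformly, and then a uniform $k$-subset $V$ of it. Draw the p-values independently, uniform on $[0,t]$ in $V$ and on $[0,1]$ elsewhere.

Let $V'$ be an independent copy of $V$. The χ²-divergence of this law from the all-ID law is $\mathbb E\,t^{-|V\cap V'|}-1$. Given $V$, and given that the two windows agree, a set $U\subseteq V$ lies in $V'$ with probability at most $(k/b)^{|U|}$. Expanding $\prod_{i\in V}(1+\mathbf 1\{i\in V'\}/t)$ gives

$$
\chi^2\le\frac1N\Big(1+\frac{k}{bt}\Big)^k=\frac{(1+8\kappa/\alpha)^k}{N}\le\frac14 .
$$

The total variation distance is thus at most $1/4$, and $\mathbb P(\mathcal R=\emptyset)\ge1-\alpha-1/4\ge1/4$. The loss bound on the chosen window gives $k/4\le k/8+L$. ∎

### B.6. Proof of Theorem 5.2

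We use the following lemma, proved in Appendix C.5.

**Lemma B.1.** *Let a rule be valid on $G$. Suppose the p-values in $G$ are independent, uniform and independent of the others. For $t_i\in[0,1]$ with $\sum_{i\in G}t_i=\nu$,*

$$
\mathbb E|\{i\in G\cap\mathcal R:p_i\le t_i\}|\le\alpha\nu+\sqrt{\alpha\nu}.
$$

Put $b_s=(2D)^{s-1}$ and $t_s=16\alpha/(Sb_s)\le1$. We build a random log from a deterministic word over the alphabet $[S]$. To append the letter $s$ to a log of length $x$, choose $g$ uniformly from $\{b_s,\dots,2b_s-1\}$. Then append $g-1$ uniform p-values, followed by one *planted* p-value uniform on $[0,t_s]$.

**Choosing a letter.** Suppose that $x+2b_S\le n$ surely. Let $q_s$ be the probability that the planted input is flagged if $s$ is appended.

Condition on the current log and continue it with uniform p-values. Apply Lemma B.1 to $(x,x+2b_S]$, with threshold $t_s$ at offsets in $[b_s,2b_s)$ and zero elsewhere. Here $\nu=16\alpha$. Because the rule is online, averaging over the current log gives

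$$
\sum_{s=1}^S b_st_sq_s\le16\alpha\,(\alpha+1/4).
$$

So some $q_s\le3/4$, and we append that letter. Later letters cannot change this decision.

**Stopping.** Call a word *tame* if no letter occurs $D$ times without a larger letter in between. Define its *size* as the sum of $2b_s$ over its letters. The size bounds the length of the log.

A tame word with letters at most $s$ has size at most $2b_{s+1}$. Indeed, it contains at most $D-1$ copies of $s$, and these cut it into at most $D$ tame words with smaller letters. By induction its size is at most $2(D-1)b_s+2Db_s\le2b_{s+1}$.

So while the word is tame, $x+2b_S\le3(2D)^S\le n$ and we can continue. After finitely many steps the word stops being tame. We stop then and fill the rest of the log with ones.

**Conclusion.** Some letter $s$ now occurs $D$ times, separated by tame words with smaller letters. The window spanned by these $D$ planted inputs has length at most $4Db_s$. Each is missed with probability at least $1/4$. The log and this window are independent of the seed, so the loss bound gives

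$$
D/4\le\kappa t_s\cdot4Db_s/\alpha+L\le64\kappa D/S+D/8 .
$$

Hence $\kappa\ge S/512$. ∎

### B.7. Proof of Theorem 5.3

**(1)** Put $a=\alpha/(9+6\log_2(1+\Delta))$. A state $\omega$ is a finite, possibly empty, sequence of triples $(G_j,k_j,\mathcal U_j)$, with $G_j\in\mathcal G$, $k_j$ a positive integer and $\mathcal U_j\subseteq\mathcal G$.

A state defines a measure $y$ on $[n]$ as follows. Start from zero. At step $j$, add mass $k_j$ uniformly on $G_j$, and then erase all mass on $\bigcup\mathcal U_j$. Put $\tau_i=a\min\{1,y(\{i\})\}$ and

$$
w(\omega)=4^{-y([n])}\prod_j\Big[\frac{|G_j|}{n\Delta}\,9^{-k_j}\prod_{H\in\mathcal U_j}\frac{k_j|G_j\cap H|}{\Delta|G_j|}\Big].
$$

The sum of the innermost product over all $\mathcal U_j$ is at most $e^{k_j}$, and $\sum_G|G|\le n\Delta$. The bracket therefore sums to at most $\sum_{k\ge1}(e/9)^k<1$, so $w$ is finite. We use the rule of Proposition 3.2.

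*Loss.* The bound is trivial for $t>a$. For $t\le a$, append $(G,k,\emptyset)$ with $k=\lceil t|G|/a\rceil$. This map is injective and multiplies $w$ by $36^{-k}|G|/(n\Delta)$. It increases $|\mathcal R|$ by at least $M(G,t)$. Hence $\mathbb E_p2^{M(G,t)}\le36^kn\Delta/|G|$, and Jensen's inequality gives the stated loss.

*Validity.* Fix $H\in\mathcal G$, and put $X=|\mathcal R\cap H|$ and $Y=y(H)$. Write $Y=\sum_jY_j$, where $Y_j\le k_j|G_j\cap H|/|G_j|$ is the surviving mass added to $H$ at step $j$. Call $j$ *late* if $Y_j>0$ and $Y_1+\dots+Y_j\ge Y/2$. The late indices carry mass at least $Y/2$.

If $j$ is late, then $H\notin\mathcal U_l$ for all $l\ge j$. Adding $H$ to $\mathcal U_j$ erases mass at least $Y/2$, all of it in $H$. This multiplies $w$ by at least $2^YY_j/\Delta$ and lowers $|\mathcal R|$ by at most $X$. The map is injective on pairs $(\omega,j)$, since $j$ becomes the last index with $H\in\mathcal U_j$. Summing over these pairs gives $\mathbb E_p[Y2^{Y-X}]\le2\Delta$. Finally,

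$$
\frac{Y}{1+X}\le1+(Y-X-1)_+\le1+\log_2\big(1+Y2^{Y-X-1}\big).
$$

By Jensen's inequality, Proposition 3.2 applies with $B=1+\log_2(1+\Delta)$. It gives $\mathrm{FDR}(H)\le\alpha$.

**(2)** Some cells from different partitions intersect, so $b\ge(\log\Delta)^2$. For large $\Delta$ we can therefore take $\rho=\log\Delta/(4b)\le1/2$ and $t=256\alpha/b\le1$. Make each input OOD independently with probability $\rho$, with a p-value uniform on $[0,t]$. Define

$$
f_i=\mathbb P\big(i\in\mathcal R\mid\mathcal N_1\setminus\{i\},\ p_i\le t\big),\qquad
W_i=\frac1\Delta\sum_{G\ni i}\frac{\mathbf 1\{\mathcal N_1\cap G\subseteq\{i\}\}}{(1-\rho)^{|G|-1}},
$$

where the sum has one cell from each partition. Given $p_i\le t$, the law of $p_i$ is the same whether $i$ is ID or OOD. So $f_i$ is the flagging probability in either case.

Apply Lemma B.1 to each cell $G$, conditionally on $\mathcal N_1\cap G=\emptyset$. With the Cauchy–Schwarz inequality within each partition, this gives

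$$
\sum_i\mathbb E[f_iW_i]\le\frac1\Delta\sum_G\Big(\alpha|G|+\sqrt{\alpha|G|/t}\Big)\le\alpha n+\frac n8 .
$$

We have $\mathbb EW_i=1$. Since $(1-\rho)^{-1}\le e^{2\rho}$, for large $\Delta$,

$$
\operatorname{Var}W_i\le\frac{e^{2\rho b}}{\Delta}+e^{2\rho b/(\log\Delta)^2}-1=\Delta^{-1/2}+e^{1/(2\log\Delta)}-1\le\frac1{64}.
$$

As $0\le f_i\le1$, it follows that $\sum_i\mathbb Ef_i\le\alpha n+n/4\le3n/4$. The expected number of missed OOD inputs is thus at least $\rho n/4$. The loss bound gives $n\log\Delta/(16b)\le256\kappa n/b+n/b$, which is the claim. ∎

## C. Proofs of Propositions and Lemmas

### C.1. Proof of Lemma 2.2

Using auxiliary independent randomness, write $s^{cal}_j=F^{-1}(U_j)$ with independent uniform $U_j$. Let $\mathcal C$ be generated by the $U_j$ and the OOD scores, and put $U_{(m+1)}=1$.

For $j\le m$, the event $p_i\le j/(m+1)$ means $s_i<s^{cal}_{(j)}$. For an ID input, its conditional probability is at most $U_{(j)}$. So we may take

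$$
Z=\max_{1\le j\le m+1}(m+1)U_{(j)}/j .
$$

The terms form a martingale as $j$ decreases, and the term $j=1$ has second moment at most $2$. Doob's $L^2$ inequality gives $\mathbb EZ\le2\sqrt2<3$. ∎

### C.2. Proof of Proposition 3.2

Work conditionally on $\mathcal C$. We show that the conditional FDR is at most $(2B+1)Za$. This is trivial unless $Za<1/(2B+1)$, which we now assume.

Fix $i\in G\cap\mathcal N_0$. Let $P$ be the law of $\omega$ given $p$, and let $P_i$ be that law when $p_i$ is replaced by $1$. The replacement lowers each unnormalized weight by a factor of $1$ or $2$, so $P\le2P_i$. Put

$$
X_i=|(\mathcal R\cap G)\setminus\{i\}|,\qquad \xi_i=\mathbb E_{P_i}\frac{\tau_i}{1+X_i}.
$$

Neither $P_i$ nor the function $X_i(\omega)$ depends on $p_i$. Integrating over $p_i$ gives

$$
\mathbb E\,\frac{\mathbf 1\{p_i\le\tau_i\}}{1+X_i}\le2Z\,\mathbb E\xi_i .
$$

The event $p_i>a$ is independent of $\xi_i$ and has probability at least $1-Za$. On this event, $P=P_i$ and $X_i=|\mathcal R\cap G|$. Hence

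$$
(1-Za)\,\mathbb E\xi_i\le\mathbb E\,\frac{\tau_i}{1+|\mathcal R\cap G|}.
$$

Summing over $i$ bounds the conditional FDR by $2BZa/(1-Za)\le(2B+1)Za$. Now take expectations and use $\mathbb EZ\le3$. ∎

### C.3. Proof of Proposition 3.3

The kernel satisfies

$$
K(d+d')\ge K(d)K(d'),\qquad\sum_{d\in\mathbb Z}K(d)<\frac52,\qquad\sum_{y\in\mathbb Z}K(x-y)K(y-z)\le10K(x-z).
\tag{4}
$$

The first two are immediate. For the third, $(1+|d+d'|)^2\le2(1+|d|)^2+2(1+|d'|)^2$ gives $K(d)K(d')\le2K(d+d')\{K(d)+K(d')\}$, and we sum using the second.

Let the block have length $g$ and be cut into lengths $g_1,\dots,g_\ell$. Some $g_j\ge g/\ell$, and there are $\ell$ choices of $j$. Fix one. Then $g_j$ is determined by the other lengths, and

$$
c/g_j\le\ell c/g,\qquad 1+\sigma(g)-\sigma(g_j)\le1+\lceil\log_2\ell\rceil\le\ell .
$$

By (4), replacing $\sigma(g_j)$ by $\sigma(g)$ costs a factor of at most $\ell^2$ in each of the at most two kernel factors involving $g_j$.

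Now sum freely over the other $\ell-1$ lengths. For each scale $s$, we have $\sum_{g':\sigma(g')=s}1/g'\le1$. By (4), summing out one length therefore costs at most $10c$ and joins its two neighbors by a kernel factor. At an end of the log it simply removes a kernel factor. What remains is $w(\pi^\circ)$. Since $\ell\le2^{\ell-1}$, the total weight is at most

$$
\ell^6(10c)^{\ell-1}w(\pi^\circ)\le(640c)^{\ell-1}w(\pi^\circ)\le4^{-(\ell-1)}w(\pi^\circ).\qquad∎
$$

### C.4. Proof of Proposition 3.4

Write $I=(u,v]$ and divide the integers into cells $\{lh,\dots,(l+1)h-1\}$. The *zone* consists of the cells meeting $[u-h,v+h]\cap[0,n]$. There are at most $N$ of them.

Call a zone cell *vacant* if it has no knot of $\pi$. Since $0$ and $n$ are knots, vacant cells lie inside $(0,n)$. Let $q\le N$ be their number. In each vacant cell, insert one knot at distance at least $h/4$ from every integer outside the cell. There are at least $h/2$ choices per cell. Let $\mathrm{Ref}(\pi)$ be the set of resulting partitions.

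**(a)** Let $y^-$ and $y^+$ be the first and last knots of $\pi'$ in the zone. Every zone cell now has a knot. So $y^-\le u$, $y^+\ge v$, and all blocks between $y^-$ and $y^+$ have length at most $2h$.

**(b)** The partition $\pi$ is determined by $\pi'$ and the set of vacant cells.

**(c)** Call a block of $\pi'$ *new* if one of its endpoints was inserted. New blocks have length at least $h/4$. At most two of them, those adjoining $[y^-,y^+]$ from outside, are longer than $2h$. We compare the two products in (3) separately.

*Length factors.* Suppose an old block of length $g$ receives $j$ knots and splits into lengths $g_0,\dots,g_j$. Its factor is multiplied by $c^jg/(g_0\cdots g_j)$. This is at least $(c/2h)^j$ if at most one piece is longer than $2h$. At most one old block has two such pieces, and for it the ratio is at least $(c/2h)^j\cdot2h/n$. The overall ratio is thus at least $(c/2h)^q\,h/n$.

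*Kernel factors.* These change only at the at most $3q$ knots adjacent to a new block. At an inserted knot, take the old factor to be $1$. Two lengths in $[h/4,n]$ have scales differing by at most $3+\log_2(n/h)$, so their kernel value is at least

$$
(4+\log_2(n/h))^{-2}\ge h/(16n).
$$

There are two cases at each affected knot.

- Both adjacent blocks are new. The new factor is at least $h/(16n)$. If both lengths are at most $2h$, their scales differ by at most $3$, and the new factor is at least $1/16$.
- One adjacent block, of length $\tilde g$, was cut from an old block of length $g$. The other, of length $g'$, is unchanged. By (4), the ratio of the new factor to the old is at least $K(\sigma(g)-\sigma(\tilde g))\ge h/(16n)$. Suppose also that $g'\le2h$. If $\sigma(g')\le\sigma(\tilde g)$, the factor does not decrease. Otherwise $0<\sigma(g')-\sigma(\tilde g)\le3$, and the new factor is at least $1/16$.

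Old factors are at most $1$. So the ratio is at least $1/16$ at affected knots strictly between $y^-$ and $y^+$. At most four other knots are affected, each with ratio at least $h/(16n)$.

Multiplying by the number of refinements gives

$$
\sum_{\pi'\in\mathrm{Ref}(\pi)}\frac{w(\pi')}{w(\pi)}
\ge\Big(\frac h2\Big)^q\Big(\frac{c}{2h}\Big)^q\frac hn\,16^{-3q}\Big(\frac{h}{16n}\Big)^4
=2^{-26q-16}\Big(\frac hn\Big)^5 .
$$

Since $q\le N$, this proves (c). ∎

### C.5. Proof of Lemma B.1

Regard the inputs in $G$ as ID and all others as OOD. Then the event $E=\{\mathcal R\cap G\ne\emptyset\}$ has probability $\mathrm{FDR}(G)\le\alpha$. The count $V=|\{i\in G:p_i\le t_i\}|$ has mean $\nu$ and variance at most $\nu$. By the Cauchy–Schwarz inequality, the expectation in the lemma is at most

$$
\mathbb E[V\mathbf 1_E]\le\nu\,\mathbb P(E)+\sqrt{\nu\,\mathbb P(E)}\le\alpha\nu+\sqrt{\alpha\nu}.\qquad∎
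$$
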